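\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\mix}{\operatorname{mix}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}

\title{VC Dimension of Discriminators for Mixture Models:\\
A General Impossibility and a Near-Linear Gaussian Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum distance estimation learns a class of densities at a rate set by the Vapnik--Chervonenkis (VC) dimension of its Yatracos sets. Ashtiani and Mehrabian asked whether passing to mixtures of $k$ components multiplies this dimension by at most $k$, up to logarithms. They asked this both for arbitrary classes and for Gaussians. We settle the general question in the negative. There is a class of Yatracos dimension at most $6$ whose two-component mixtures have infinite Yatracos dimension. No other discriminator class of bounded capacity can separate these mixtures either. For mixtures of $k$ Gaussians in $\R^d$, we prove the conjectured bound after an arbitrarily small modification of the sets. Each set $\{f\ge g\}$ can be altered on an $\varepsilon$-fraction of the mass of $|f-g|$ so that the resulting class has VC dimension $O(kd^2\log(2k+\log\frac1\varepsilon))$. No assumption is made on the weights, means or covariances. For the unmodified Gaussian sets we prove a lower bound of order $kd^2\log k$; a matching upper bound remains open.
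\end{abstract}

\section{Introduction}

A basic way to fit a generative model is to fix a family of tests and select the model that agrees best with the data on all of them. The minimum distance estimator of Yatracos \cite{Yat,DL} works in this way, as does an idealized adversarial network. The tests must be few enough for their empirical values to converge uniformly. They must also be rich enough to detect the distance between any two models.

For total variation, the canonical tests are the Yatracos sets $\{f\ge g\}$, where $f$ and $g$ range over the model. They detect the distance exactly, so only their VC dimension needs to be bounded. For a single Gaussian in $\R^d$ it is $O(d^2)$. For mixtures the matter is much less clear. Ashtiani and Mehrabian \cite[Section 3]{AM} asked whether the dimension for $k$-mixtures of an arbitrary class is at most $k$ times that of the class, up to logarithms. They expected a negative answer and left it open. They also posed the Gaussian case as a separate problem.

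Our results are as follows.
\begin{itemize}
\item The general bound fails for $k=2$, where the dimension can jump from at most $6$ to infinity. For the same example, every test class of bounded capacity is arbitrarily close to blind on some pair of mixtures at distance $1/16$ (Theorem \ref{thm:general}).

\item For Gaussian mixtures, one class of VC dimension $O(kd^2\log(2k+\log\frac1\varepsilon))$ detects a $(1-\varepsilon)$-fraction of the distance between every pair, however close they are (Theorem \ref{thm:gauss}). It can replace the Yatracos class in minimum distance estimation at all sample sizes (Corollary \ref{cor:est}).

\item The exact Gaussian Yatracos class has dimension $\Omega(kd^2\log k)$ for $d\ge6$. A logarithm is therefore necessary in the Gaussian question (Theorem \ref{thm:lower}).
\end{itemize}

\section{Related Work}

Devroye and Lugosi \cite{DL} developed the VC approach to density estimation. Finite Yatracos dimension remains a standard hypothesis, for example in private learning \cite{Afz}. Bai \textit{et al.}\ \cite{BMR} studied the related task of designing small discriminator classes for a given generator class. Sontag \cite{Son} showed that a sum of two monotone units can have infinite VC dimension. His example makes the exact signs complicated through a small perturbation. Theorem \ref{thm:general} concerns densities at constant distance and excludes all substitute tests as well.

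Mixtures can be learned without bounding their Yatracos dimension. Ashtiani \textit{et al.}\ gave a generic reduction \cite{ABM}, and then proved the sample complexity $\widetilde\Theta(kd^2/\alpha^2)$ for Gaussian mixtures at accuracy $\alpha$ by compression \cite{ABHLMP}. Both methods build their tests from the data. For the Gaussian Yatracos class, the best general upper bound we know is $O(k^4d^4)$, from Karpinski and Macintyre \cite{KM}. Near-linear VC bounds for exponential units were known for inputs on a bounded integer grid \cite{BW}. In one dimension, Chan \textit{et al.}\ \cite{CDSS} obtained small test classes through piecewise polynomial approximation. We also use piecewise polynomials, but keep them polynomial in the original number of parameters.

Our main task is to control cancellation between components. Moitra and Valiant \cite{MV} did so for separated parameters. Gassiat and van Handel \cite{GvH} studied normalized differences of location mixtures around a fixed mixture. We need a bound that is uniform over all means and covariances and over the dimension. Our one-variable estimates are in the spirit of the Tur\'an--Nazarov inequality \cite{Naz}, and use Wronskians as in Voorhoeve and van der Poorten \cite{VvdP}. The reduction to one variable uses the Gaussian rotation of Maurey and Pisier \cite{Pis}.

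\section{Preliminaries}

\subsection{Notations}

The letters $C,c$ denote positive absolute constants that may change from line to line. For densities, $\TV(f,g)=\frac12\|f-g\|_1$. We write $\mix_k(\cF)$ for the convex combinations of at most $k$ members of $\cF$. The class $\cG_{d,k}$ consists of the mixtures of at most $k$ nonsingular Gaussian densities on $\R^d$. A \emph{quadratic} is a real polynomial of degree at most two, and $\sigma_\gamma(P)$ is its standard deviation under $\gamma$. The closed complex disc with centre $z$ and radius $r$ is $D(z,r)$.

For a class $\cD$ of measurable functions with values in $[0,1]$, put
\[
\|f-g\|_{\cD}=\sup_{\varphi\in\cD}\Big|\int\varphi\,(f-g)\Big|.
\]
The same notation applies to measures, and sets are identified with their indicators.

\begin{definition}[Yatracos Class]
The Yatracos class of $\cF$ is $\cY(\cF)=\{\{x:f(x)\ge g(x)\}:f,g\in\cF\}$. Its VC dimension is the Yatracos dimension of $\cF$.
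\end{definition}

\begin{definition}[Bounded Capacity]
The class $\cD$ has bounded capacity if, for every $\eta>0$, there is $N(\eta)<\infty$ such that $\cD$ contains an $\eta$-net of size at most $N(\eta)$ in $L_2(\nu)$, for every probability measure $\nu$.
\end{definition}

A class of sets of finite VC dimension has bounded capacity, with $N$ depending only on that dimension \cite{Dud}.

\subsection{Polynomials: Standard Facts}

Let $P$ be a nonzero quadratic in a Gaussian vector of any dimension. Then
\begin{align}
&\E\exp\big(c|P|/\|P\|_2\big)\le2, \label{eq:tail}\\
&\Prob\big(|P|\le\eta\|P\|_2\big)\le C\sqrt\eta\qquad(\eta>0). \label{eq:cw}
\end{align}
See \cite{Jan} for the first bound; the second is due to Carbery and Wright \cite{CW}.

Let $X,Y$ be independent standard Gaussian vectors and set
\[
x(t)=X\cos t+Y\sin t.
\]
For each real $t$ this is again standard Gaussian. If $u=\sum_n u_n$ is the orthogonal expansion of $u\in L_2$ into Hermite components of degree $n$, Mehler's formula and hypercontractivity \cite{Jan} give
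\begin{equation}\label{eq:hermite}
\E[u(x(t))u_n(X)]=(\cos t)^n\|u_n\|_2^2,\qquad \|u_n\|_8\le7^{n/2}\|u_n\|_2.
\end{equation}
For a quadratic $P$, the function $P(x(t))$ is a trigonometric polynomial of degree at most two. Interpolation at five points gives
\begin{equation}\label{eq:five}
\sup_{t\in\R}|P(x(t))|\le C\max_{0\le l\le4}|P(x(2\pi l/5))|.
\end{equation}

We also use Warren's bound in the form given in \cite{GJ}: $s\ge W$ polynomials of degree at most $\Delta$ in $W$ real variables take at most $(8e\Delta s/W)^W$ sign vectors in $\{-,0,+\}^s$.

\subsection{Problem Setup}

The two questions of \cite{AM} ask whether
\begin{align}
\VC\big(\cY(\mix_k(\cF))\big)&=\widetilde O\big(k\,\VC(\cY(\cF))\big)\quad\text{for every }\cF, \label{eq:q1}\\
\VC\big(\cY(\cG_{d,k})\big)&=\widetilde O(kd^2), \label{eq:q2}
\end{align}
where $\widetilde O$ hides logarithmic factors. Apart from its dimension, minimum distance estimation uses one property of the Yatracos class: $\|f-g\|_{\cY(\cF)}=\TV(f,g)$ for $f,g\in\cF$. We therefore also ask whether some class of small dimension has this property up to a factor close to one.

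\section{Theoretical Analysis}

We first treat arbitrary classes and then turn to Gaussians.

\begin{theorem}\label{thm:general}
There is a countable class $\cF$ of densities on $\R$ with $\VC(\cY(\cF))\le6$ and the following property. For every class $\cD$ of bounded capacity,
\[
\inf\Big\{\|f-g\|_{\cD}:\ f,g\in\mix_2(\cF),\ \TV(f,g)=\tfrac1{16}\Big\}=0.
\]
In particular, $\VC(\cY(\mix_2(\cF)))=\infty$, and \eqref{eq:q1} is false.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:general}]
An interval of level $j\ge1$ is a set $B=[a4^{-j},(a+1)4^{-j})\subset[0,1)$ with $a$ an integer. Let $U_B$ be its uniform density, and let $U$ be the uniform density on $[1,2)$. Let $r_j(x)\in\{-1,1\}$ encode the binary digit of $x$ in position $4j$. For $B$ of level $j$, define the densities
\[
f_B=\big(1+\tfrac14r_j\big)U_B,\qquad g_B=\tfrac12U_B+\tfrac12U.
\]
The class $\cF$ consists of $U$ and all the $f_B$ and $g_B$.

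On $B$ we have $\frac124^j=g_B<f_B\le\frac544^j$. These ranges are disjoint for different levels. Hence, for $f,g\in\cF$, the set $\{f<g\}\cap[0,1)$ is empty, an interval $B'$, or a difference $B'\setminus B$. Both densities are constant on $[1,2)$. So $\{f<g\}$ is a union of at most three intervals. Taking complements gives $\VC(\cY(\cF))\le6$.

The mixture $m_B=\frac12f_B+\frac12U$ satisfies
\[
m_B-g_B=\tfrac18r_jU_B,\qquad \TV(m_B,g_B)=\tfrac1{16}.
\]
Suppose the infimum in the theorem is positive. Then there is $\eta>0$ such that each $B$, of level $j$ say, has a test $\varphi_B\in\cD$ with $|\int\varphi_Br_jU_B|\ge\eta$.

Fix $n$. For an interval $I$ of level $2n-1$ and $n\le j<2n$, let $B_j(I)$ be the interval of level $j$ containing $I$, and put
\[
a_j(I)=\Big|\int\varphi_{B_j(I)}\,r_j\,U_I\Big|\in[0,1].
\]
By the triangle inequality, the average of $a_j(I)$ over $I$ is at least $\eta$ for each $j$. Some $I$ therefore has $\sum_ja_j(I)\ge\eta n$. For this $I$, at least $\eta n/2$ indices satisfy $a_j(I)\ge\eta/2$.

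The interval $I$ fixes only $4n-2$ binary digits, so $r_n,\dots,r_{2n-1}$ are orthonormal in $L_2(U_I)$. Take an $\eta/4$-net of $\cD$ in this space. For each of the indices above, some net element has inner product at least $\eta/4$ in absolute value with $r_j$. By Bessel's inequality, one element serves at most $16/\eta^2$ indices. Thus $N(\eta/4)\ge\eta^3n/32$ for every $n$, a contradiction.

For $\cD=\cY(\mix_2(\cF))$ the infimum equals $1/16$. This class therefore has unbounded capacity, and hence infinite VC dimension.
\end{proof}

\begin{remark}
Keeping only the levels below $2n$ gives finite classes of Yatracos dimension at most $6$ whose two-component mixtures have arbitrarily large Yatracos dimension. Also, $\mix_2(\cF)$ is learnable in total variation by \cite{ABM}. The obstruction concerns tests that are fixed before the data are seen.
\end{remark}

Gaussian mixtures have no such obstruction.

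\begin{theorem}\label{thm:gauss}
For all $k,d\ge1$ and $0<\varepsilon\le\frac12$, there is a class $\cA$ of subsets of $\R^d$ with
\[
\VC(\cA)\le Ckd^2\log\big(2k+\log\tfrac1\varepsilon\big)
\]
such that, for all $f,g\in\cG_{d,k}$, some $A\in\cA$ satisfies
\[
\int_{A\triangle\{f\ge g\}}|f-g|\le\varepsilon\,\TV(f,g).
\]
Consequently, $(1-\varepsilon)\TV(f,g)\le\|f-g\|_{\cA}\le\TV(f,g)$.
\end{theorem}

The error here is relative to $\|f-g\|_1$, which may be arbitrarily small compared with the mixture weights. Error bounds for individual components are therefore not enough. We group nearby components and approximate each group relative to its own norm. We then show that different groups cannot cancel too much.

Let $K\ge2$ and $h=\sum_{i=1}^Ka_i\gamma_i$, with real $a_i$ and Gaussian densities $\gamma_i$. Put $\delta=c_0/K^2$, where $c_0$ is a sufficiently small absolute constant. The next three lemmas are proved in the Appendix.

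\begin{lemma}\label{lem:cluster}
The indices can be partitioned into clusters $J$, each with a representative $\gamma_J\in\{\gamma_i:i\in J\}$, so that for $i\in J$ and $j\notin J$,
\[
\sigma_{\gamma_J}\big(\log(\gamma_i/\gamma_J)\big)\le2K\delta,\qquad
\sigma_{\gamma_J}\big(\log(\gamma_j/\gamma_i)\big)\ge\delta/2.
\]
\end{lemma}

Write $h_J=\sum_{i\in J}a_i\gamma_i=u_J\gamma_J$. Let $u_J=\sum_nu_{J,n}$ be the Hermite expansion in affine coordinates that make $\gamma_J$ standard.

\begin{lemma}\label{lem:decay}
For every cluster $J$ and every $n\ge0$,
$\|u_{J,n}\|_{L_2(\gamma_J)}\le6^{-n}e^{CK^4}\|h_J\|_1$.
\end{lemma}

\begin{lemma}\label{lem:cancel}
For every cluster $J$, $\|h_J\|_1\le e^{CK^{19}}\|h\|_1$.
\end{lemma}

The powers of $K$ affect only the constant in Theorem \ref{thm:gauss}.

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Take $h=f-g$, $K=2k$, and $T=\lceil C_1(K^{19}+\log\frac1\varepsilon)\rceil$, with $C_1$ a large constant.

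\emph{Approximation.} Put $p_J=\sum_{n\le T}u_{J,n}$, $q_J=\log\gamma_J$ and $q_*=\max_Jq_J$. Let $\mathsf e_T$ be the Taylor polynomial of the exponential of degree $10T$. Its relative error on $[-T,0]$ is at most $e^TT^{10T}/(10T)!\le e^{-T}$. Define
\begin{equation}\label{eq:approx}
\tilde h=e^{q_*}\sum_Jp_J\,\mathsf e_T(q_J-q_*)\,\mathbf1\{q_J\ge q_*-T\}.
\end{equation}
The set $\{q_J<q_*-T\}$ has $\gamma_J$-measure at most $e^{-T}\int e^{q_*}\le Ke^{-T}$. Hence, by Cauchy--Schwarz and Lemmas \ref{lem:decay} and \ref{lem:cancel},
\begin{align*}
\|h-\tilde h\|_1
&\le\sum_J\Big(\|u_J-p_J\|_{L_2(\gamma_J)}+\big(e^{-T}+\sqrt{K}e^{-T/2}\big)\|p_J\|_{L_2(\gamma_J)}\Big)\\
&\le e^{CK^{19}-T/2}\|h\|_1\le\tfrac\varepsilon2\|h\|_1.
\end{align*}
Let $A=\{\tilde h\ge0\}$. On $A\triangle\{h\ge0\}$ we have $|h|\le|h-\tilde h|$, which gives the required integral bound. It follows that $\int_Ah\ge(1-\varepsilon)\TV(f,g)$.

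\emph{Parametrization.} Let $z=L_Jx+b_J$ be the coordinates that make $\gamma_J$ standard. In these coordinates, let $\gamma_i$ be $N(\nu_i,\Sigma_i)$ for $i\in J$. With $\mathrm{He}_\alpha$ the Hermite polynomials,
\[
p_J(x)=\sum_{i\in J}a_i\sum_{|\alpha|\le T}\frac{\E_{N(\nu_i,\Sigma_i)}[\mathrm{He}_\alpha]}{\alpha!}\,\mathrm{He}_\alpha(L_Jx+b_J).
\]
Gaussian moments of order at most $T$ are polynomials of degree at most $T$ in the mean and covariance. So, for fixed $x$, the value $p_J(x)$ is a polynomial of degree at most $2T+1$ in $(a_i,\nu_i,\Sigma_i,L_J,b_J)$. Treat these quantities and the coefficients of the quadratics $q_J$ as free real parameters. There are at most $W=8Kd^2$ of them. Let $\cA$ consist of the sets $\{\tilde h\ge0\}$ given by \eqref{eq:approx}, over all parameter values and all partitions of the $K$ indices.

\emph{Counting.} Fix $m\ge W$ points and one of the at most $K^K$ partitions. The maximizer of $q_J$ and the indicators in \eqref{eq:approx} are determined, at all $m$ points, by the signs of at most $2K^2m$ affine functions of the parameters. Given these signs, membership of each point is decided by a polynomial of degree at most $13T$. If the points are shattered, Warren's bound gives
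\[
2^m\le K^K\,(CK^2m/W)^W\,(CTm/W)^W.
\]
Therefore $m\le CW\log(KT)$, as claimed.
\end{proof}

The usual analysis of minimum distance estimation now applies to $\cA$.

\begin{corollary}\label{cor:est}
Let $\cA$ be as in Theorem \ref{thm:gauss} and $v=\VC(\cA)$. Draw $n$ independent observations from any distribution $\mu$. Let $\mu_n$ be their empirical measure after an adversary replaces at most $\eta n$ of them. If $\hat f$ minimizes $\|f-\mu_n\|_{\cA}$ over $\cG_{d,k}$ to within $1/n$, then with probability at least $1-\tau$,
\[
\TV(\hat f,\mu)\le(3+4\varepsilon)\inf_{f\in\cG_{d,k}}\TV(f,\mu)+4\eta+C\sqrt{\frac{v+\log(1/\tau)}n}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:est}]
For every $f\in\cG_{d,k}$,
\[
(1-\varepsilon)\TV(\hat f,f)\le\|\hat f-f\|_{\cA}\le2\TV(f,\mu)+2\|\mu-\mu_n\|_{\cA}+1/n.
\]
The VC inequality \cite{DL} gives $\|\mu-\mu_n\|_{\cA}\le\eta+C\sqrt{(v+\log(1/\tau))/n}$ with the stated probability. Now use the triangle inequality and $2/(1-\varepsilon)\le2+4\varepsilon\le4$.
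\end{proof}

Finally, we return to the unmodified Gaussian sets.

\begin{theorem}\label{thm:lower}
For $d\ge6$ and $k\ge2$, $\VC(\cY(\cG_{d,k}))\ge c\,kd^2\log k$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Csik\'os, Mustafa and Kupavskii \cite{CMK}, unions of $k-1$ half-spaces shatter a set $Z\subset\R^4$ with $|Z|\ge ck\log k$. We may assume that their boundaries avoid $Z$.

Let $n=\lfloor d/6\rfloor$. Among the coordinates of $\R^d$, select $n$ scalars $\xi_a$ and $n$ disjoint blocks $\eta_b\in\R^5$. For $a,b\le n$ and $z\in Z$, take the point with $\xi_a=1$, $\eta_b=(1,z)$ and all other coordinates zero. This gives $n^2|Z|$ points.

Fix any labelling. For each $(a,b)$, choose vectors $w_{iab}\in\R^5$, $i<k$, that describe half-spaces realizing the labels on that copy of $Z$. Set $P_i(x)=\sum_{a,b}\xi_a\langle w_{iab},\eta_b\rangle$. At a positively labelled point some $P_i$ is positive. At a negatively labelled point all are negative. For large $\lambda$, the function
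\[
e^{-M|x|^2}\Big(\sum_{i<k}e^{\lambda P_i(x)}-1\Big)
\]
therefore has the prescribed strict signs. For large $M$, each of its terms is a multiple of a Gaussian density. Add a multiple of a unit-covariance Gaussian to make the integral zero, centred far enough away to preserve the signs. The result is a positive multiple of $f-g$ with $f,g\in\cG_{d,k}$.
\end{proof}

\section{Conclusion}

A small Yatracos dimension gives no control over the tests needed for mixtures, even with two components. This answers the general question of \cite{AM}. Gaussian mixtures do admit a fixed class of near-linear dimension that measures total variation to any prescribed relative accuracy. Even $\varepsilon=e^{-k}$ costs only $O(kd^2\log 2k)$.

\section{Future Work}

We have not proved \eqref{eq:q2} for the exact Yatracos sets, since the bound of Theorem \ref{thm:gauss} diverges like $\log\log(1/\varepsilon)$. Their dimension lies between $c\,kd^2\log k$ and $Ck^4d^4$ for $d\ge6$. It would also be useful to determine the least dimension of a class that detects half of the distance between any two Gaussian mixtures. Corollary \ref{cor:est} and the sample complexity lower bound of \cite{ABHLMP} show that our bound for it is optimal up to logarithmic factors.

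\appendix
\section{Appendix}

We begin with three estimates for exponential sums in one variable. For a given radius $r$, write $N_H(z)=\max_{D(z,r)}|H|$.

\begin{lemma}\label{lem:prop}
Let $H=\sum_ia_ie^{Q_i}$ have at most $K$ terms. Assume that the $Q_i$ are entire and that their differences are trigonometric polynomials of degree at most two. Let $0<r\le1/(2K)$ and $b\ge0$, and consider a segment of length $\ell$ from $z_0$ to $z_1$. Suppose that, for every $i$:
\begin{itemize}
\item[(i)] $|Q_i'|\le1/r$ within distance $3r$ of the segment;
\item[(ii)] $\operatorname{Re}Q_i(z)\le\operatorname{Re}Q_i(z')+b$ whenever $z'$ precedes $z$ on the segment.
\end{itemize}
Then $N_H(z_1)\le\exp\big(Kb+CK^3(\ell+\log\frac1r)\big)N_H(z_0)$.
\end{lemma}

\begin{proof}
We may assume $\ell>0$. After rewriting $H$, we may also assume that $e^{Q_1},\dots,e^{Q_s}$, $s\le K$, are linearly independent. The Wronskian of the first $j$ of them is
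\[
W_j=e^{Q_1+\dots+Q_j}P_j,
\]
where $P_j$ is a nonzero trigonometric polynomial of degree at most $j(j-1)$. To see this, factor $e^{Q_1}$ out of every function before differentiating. Put $W_0=P_0=1$ and $\phi_j=W_j/W_{j-1}=e^{Q_j}P_j/P_{j-1}$. Define
\begin{equation}\label{eq:frob}
F_0=H,\qquad F_j=\phi_j\,(F_{j-1}/\phi_j)'.
\end{equation}
The classical Frobenius factorization gives $F_j=W(e^{Q_1},\dots,e^{Q_j},H)/W_j$, where $W(\cdot)$ denotes the Wronskian. Hence $F_s=0$.

\emph{A path avoiding the poles.} The $P_j$ have in total at most $n=CK^3(1+\ell)$ zeros within distance $3$ of the segment. Put $\rho=r/(4n)$. Choose a line parallel to the segment, at distance at most $r/2$ from it, and a circle about $z_1$ of radius in $[2r,3r]$. Both can be chosen at distance at least $\rho$ from these zeros, since in each case the zeros exclude at most half of the choices. Let $z_*$ be the point of the line nearest to $z_0$. The path $\Gamma$ starts at $z_*$, follows the line in the direction $z_1-z_0$ until it meets the circle, and then goes once around the circle. It has length at most $\ell+C$. By (i) and (ii), each $\operatorname{Re}Q_i$ rises by at most $b+C$ along any part of $\Gamma$.

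\emph{Growth along the path.} Up to a constant, $P_j(z)$ is a product of $e^{\mathrm i\nu z}$, with $|\nu|\le K^2$, and at most $2K^2$ factors $e^{\mathrm iz}-e^{\mathrm i\zeta}$. For $z,z'\in\Gamma$,
\[
\left|\frac{e^{\mathrm iz}-e^{\mathrm i\zeta}}{e^{\mathrm iz'}-e^{\mathrm i\zeta}}\right|
\le1+\frac{|e^{\mathrm i(z-z')}-1|}{|1-e^{\mathrm i(\zeta-z')}|}\le\frac{Ce^\ell}{\rho}.
\]
Thus $|\phi_j(z)/\phi_j(z')|\le M:=\exp\big(b+CK^2(\ell+\log\frac1r)\big)$ whenever $z'$ precedes $z$ on $\Gamma$. Integrating \eqref{eq:frob} gives
\begin{equation}\label{eq:rec}
\sup_\Gamma|F_{j-1}|\le M\Big(|F_{j-1}(z_*)|+(\ell+C)\sup_\Gamma|F_j|\Big).
\end{equation}

\emph{Initial values.} On $D(z_*,\rho/2)\subset D(z_0,r)$ we have $|\phi_j'/\phi_j|\le CK^2/\rho$. Use $F_j=F_{j-1}'-(\phi_j'/\phi_j)F_{j-1}$ and Cauchy's estimate, shrinking the radius by $\rho/(2K)$ at each step. This gives $|F_j(z_*)|\le(CK^2/\rho)^jN_H(z_0)$.

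Iterating \eqref{eq:rec} from $F_s=0$ gives the asserted bound for $|H|$ on the circle. The maximum principle extends it to $D(z_1,r)$.
\end{proof}

\begin{lemma}\label{lem:remez}
Let $H$ and $r$ be as in Lemma \ref{lem:prop}, and suppose that $|Q_i'|\le1/r$ on $D(0,11r)$. If $E\subset[-r,r]$ has measure at least $3r/2$, then
\[
N_H(0)\le r^{-CK^3}\int_E|H(t)|\,dt.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:prop} with $b=8$, we have $|H|\le e^nN_H(0)$ on $D(0,8r)$ for an integer $n$ with $4\le n\le CK^3\log\frac1r$. Put $a=\frac2r\int_E|H|$. The subset of $E$ on which $|H|\le a$ has measure at least $r$. It therefore contains $n$ points at mutual distances at least $r/(2n)$. On $D(0,r)$, the Lagrange interpolant of $H$ at these points is bounded by
\[
a\sum_{j=0}^{n-1}\frac{(4n)^{n-1}}{j!\,(n-1-j)!}\le(8e)^na.
\]
Hermite's remainder formula on $|z|=8r$ bounds the interpolation error there by $\frac87(\frac27)^ne^nN_H(0)\le\frac12N_H(0)$. Hence $N_H(0)\le2(8e)^na$.
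\end{proof}

For a real trigonometric polynomial, let $\osc Q=\max_\R Q-\min_\R Q$. For a set $G$ of indices, write $H_G=\sum_{i\in G}a_ie^{Q_i}$ and $N_G=N_{H_G}$.

\begin{lemma}\label{lem:split}
Let $\Lambda\ge\max(K,\Lambda_0)$, where $\Lambda_0$ is a large absolute constant, and put $r=\Lambda^{-7}$. Let $H=\sum_ia_ie^{Q_i}$ have at most $K$ terms, where the $Q_i$ are real trigonometric polynomials of degree at most two with $\osc Q_i\le\Lambda$. Suppose that $\osc(Q_i-Q_j)\ge1/\Lambda$ whenever $i\in I$ and $j\notin I$. Then, for every $E\subset[-r,r]$ of measure at least $3r/2$,
\[
|H_I(0)|\le\exp(CK^7\log^3\Lambda)\int_E|H(t)|\,dt.
\]
\end{lemma}

\begin{proof}
Put $L=\log\Lambda$. We claim that any set $G$ containing two indices with $\osc(Q_i-Q_j)\ge1/\Lambda$ splits into nonempty sets $G',G''$ with
\begin{equation}\label{eq:claim}
\max\{N_{G'}(0),N_{G''}(0)\}\le e^{CK^6L^3}N_G(0).
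\end{equation}
Given the claim, split repeatedly, starting from the set of all indices. This stops after fewer than $K$ splits, and each final group lies inside $I$ or outside $I$. Thus $N_I(0)\le Ke^{CK^7L^3}N_H(0)$, and Lemma \ref{lem:remez} finishes the proof.

To prove the claim, subtract one of the two exponents from all the exponents in $G$. This changes ratios of the quantities $N(0)$ by at most a constant factor. Now one exponent is zero, another has oscillation at least $1/\Lambda$, and all have oscillation at most $2\Lambda$.

\emph{Choosing a scale.} Put $A=K^5L^2\le\Lambda^6$. Run through the discs $D(0,\rho)$, $0<\rho\le1$, and then through $D(\mathrm iy,1)$, $y\ge0$. Along this family, the quantity
\[
(\text{radius of }D)\cdot\max_{i\in G}\max_D|Q_i'|
\]
is continuous and starts from zero. On $D(\mathrm iy,1)$ it is at least $ce^y/\Lambda$. Indeed, a real exponent of oscillation at least $1/\Lambda$ has a Fourier coefficient of negative index with modulus at least $c/\Lambda$. Translation by $\mathrm iy$ multiplies this coefficient by at least $e^y$, and all norms on trigonometric polynomials of degree at most two are equivalent.

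Let $D(\zeta,\rho)$ be the first disc at which the quantity equals $A$. Then $|\zeta|\le CL$. If $\rho<1$, then $\zeta=0$ and $A/\rho\le C\Lambda$. In all cases $A/\rho\le C\Lambda^6$ and $3r\le\rho$.

Enlarging a disc of radius at most one by a factor of four increases the maximum of $|Q_i'|$ by at most a constant factor. This holds because $e^{2\mathrm iz}Q_i'(z)$ is a polynomial of degree at most four in $e^{\mathrm iz}$. Consequently $|Q_i'|\le CA/\rho\le1/(2r)$ within distance $4\rho$ of $[0,\zeta]$. Apply Lemma \ref{lem:prop} in both directions, with $b=CAL$. For every $S\subset G$ and $z\in D(\zeta,2\rho)$ we obtain
\begin{equation}\label{eq:transfer}
B^{-1}N_S(0)\le N_S(z)\le BN_S(0),\qquad B=e^{CK^6L^3}.
\end{equation}

\emph{Separating growth rates.} Choose $z_0\in D(\zeta,\rho)$ and $|\omega|=1$ such that $\omega Q_i'(z_0)=A/\rho$ for some $i$. One exponent is zero, so the numbers $\operatorname{Re}(\omega Q_i'(z_0))$ leave a gap of length at least $A/(K\rho)$ in $[0,A/\rho]$. Let $\lambda$ be its midpoint. Let $G'$ and $G''$ be the indices below and above the gap.

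Put $\theta=A/(4K\rho)$, $\ell=c\rho/K$ and $z_1=z_0+\ell\omega$. By Cauchy's estimate, $|Q_i''|\le CA/\rho^2$ on $D(\zeta,2\rho)$. For small $c$ we therefore have, on $[z_0,z_1]$,
\[
\operatorname{Re}(\omega Q_i')\le\lambda-\theta\quad(i\in G'),\qquad
\operatorname{Re}(\omega Q_i')\ge\lambda+\theta\quad(i\in G'').
\]
Apply Lemma \ref{lem:prop} with $b=0$ from $z_0$ to $z_1$ to the exponents $Q_i-(\lambda-\theta)(z-z_0)/\omega$, $i\in G'$. Apply it from $z_1$ to $z_0$ to $Q_i-(\lambda+\theta)(z-z_0)/\omega$, $i\in G''$. The linear terms vary by at most one on a disc of radius $r$. Hence
\begin{equation}\label{eq:rates}
N_{G'}(z_1)\le e^{(\lambda-\theta)\ell+CK^3L}N_{G'}(z_0),\qquad
N_{G''}(z_0)\le e^{-(\lambda+\theta)\ell+CK^3L}N_{G''}(z_1).
\end{equation}

Suppose that $N_{G'}(0)>2B^2N_G(0)$. By \eqref{eq:transfer}, $N_G<\frac12N_{G'}$ at $z_0$ and at $z_1$. So $N_{G''}/N_{G'}\in[\frac12,\frac32]$ at both points. Multiplying the inequalities \eqref{eq:rates} gives $1\le3e^{-2\theta\ell+CK^3L}$. Since $\theta\ell=cK^3L^2/4$, this is false when $\Lambda_0$ is large. Thus $N_{G'}(0)\le2B^2N_G(0)$, and the triangle inequality bounds $N_{G''}(0)$. This proves \eqref{eq:claim}.
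\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cluster}]
Suppose that $\sigma_\gamma(\log(\gamma'/\gamma))\le\delta$. Then $\gamma'/\gamma=e^P/\E_\gamma e^P$ for a centred quadratic $P$ with $\|P\|_2\le\delta$. By \eqref{eq:tail}, $\|\gamma'/\gamma-1\|_{L_2(\gamma)}\le C\delta$. For any quadratic $V$, Cauchy--Schwarz and \eqref{eq:tail} now give
\[
|\E_{\gamma'}V^2-\E_\gamma V^2|\le C\delta\,\E_\gamma V^2.
\]
Minimizing over the constant term of $V$ shows that $\sigma_\gamma$ and $\sigma_{\gamma'}$ agree within a factor $1+C\delta$.

Join $i$ and $j$ if $\log(\gamma_j/\gamma_i)$ has standard deviation at most $\delta$ under $\gamma_i$ or under $\gamma_j$. Let the clusters be the connected components, with arbitrary representatives. Within a cluster, the seminorms $\sigma_{\gamma_i}$ agree within a factor $(1+C\delta)^K\le2$. Summing along a path gives the first assertion. The absence of an edge gives the second.
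\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decay}]
Make $\gamma_J$ standard and write $u=u_J=\sum_{i\in J}a_i'e^{P_i}$. Here the $P_i$ are centred quadratics with $\|P_i\|_2\le2c_0/K$. In particular $u\in L_8$. Put
\[
Q_i(t)=P_i(x(t)),\qquad H(t)=u(x(t)),\qquad R=\max_i\sup_{t\in\R}|Q_i(t)|.
\]
On $D(0,6)$ we have $|Q_i'|\le CR$. Apply Lemmas \ref{lem:prop} and \ref{lem:remez} with $r=1/(2K+CR)$. Since $K^3\log\frac1r\le C(K^4+KR)$, they give
\[
\sup_{|z|\le3}|H(z)|\le e^{C_2K^4+C_2KR}\int_{-1}^1|H(t)|\,dt,
\]
where $C_2$ does not depend on $c_0$. For small $c_0$, \eqref{eq:tail} and \eqref{eq:five} give $\E e^{4C_2KR}\le10K$. By the H\"older and Minkowski inequalities,
\[
\Big\|\sup_{|z|\le3}|H(z)|\Big\|_2\le e^{CK^4}\|u\|_4.
\]
Hence $z\mapsto\E[H(z)u_n(X)]$ is analytic for $|z|<3$. By \eqref{eq:hermite} it equals $(\cos z)^n\|u_n\|_2^2$. Taking $z=2.5\,\mathrm i$, where $\cos z>6$, yields
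\begin{equation}\label{eq:l4}
\|u_n\|_2\le6^{-n}e^{CK^4}\|u\|_4.
\end{equation}
Summing with the hypercontractive bound in \eqref{eq:hermite} gives $\|u\|_8\le e^{CK^4}\|u\|_4$. H\"older's inequality gives $\|u\|_4\le\|u\|_1^{1/7}\|u\|_8^{6/7}$. Together they imply $\|u\|_4\le e^{CK^4}\|u\|_1$. Substitute this in \eqref{eq:l4}, and note that $\|u\|_{L_1(\gamma_J)}=\|h_J\|_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cancel}]
Let $I$ be a cluster maximizing $\|h_I\|_1$. We may assume that $\|h_I\|_1=1$ and that $\gamma:=\gamma_I$ is standard. Our goal is $\|h\|_1\ge e^{-CK^{19}}$.

By Lemma \ref{lem:decay}, $\|u_J\|_{L_2(\gamma_J)}\le B:=e^{CK^4}$ for every $J$. The Paley--Zygmund inequality gives
\[
\Prob\big(|u_I(X)|\ge\tfrac12\big)\ge p:=1/(4B^2).
\]
Set $\beta=p/(32K)$ and $S=C_3K^{20}$, where the large constant $C_3$ is chosen last. Call a cluster $J$ \emph{near} if $\gamma\{\gamma_J/\gamma\ge e^{-S}\}>\beta$, and \emph{far} otherwise. The cluster $I$ is near.

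\emph{Far clusters.} Let $\Omega$ be the set where $\gamma_J/\gamma<e^{-S}$ for all far $J$. Then $\gamma(\Omega^c)\le K\beta$. For far $J$ we have $\gamma_J(\Omega)\le e^{-S}$, and hence $\int_\Omega|h_J|\le Be^{-S/2}$. With $v=\sum_{J\text{ near}}h_J/\gamma$, it follows that
\begin{equation}\label{eq:far}
\|h\|_1\ge\E\big[|v(X)|\mathbf1_\Omega(X)\big]-KBe^{-S/2}.
\end{equation}

\emph{Near clusters.} Let $i$ belong to a near cluster $J$, and put $P_i=\log(\gamma_i/\gamma)$. Lemma \ref{lem:cluster} and \eqref{eq:tail} give $\E_{\gamma_J}e^{|\log(\gamma_i/\gamma_J)|}\le4$. Therefore
\[
\gamma\big\{\gamma_J/\gamma\ge e^{-S},\ |\log(\gamma_i/\gamma_J)|>2S\big\}\le e^S\cdot4e^{-2S}.
\]
Also $\gamma\{\gamma_J/\gamma>e^S\}\le e^{-S}$. Hence $\Prob(|P_i(X)|\le3S)\ge\beta-5e^{-S}\ge\beta/2$. By \eqref{eq:cw},
\begin{equation}\label{eq:near}
\|P_i\|_{L_2(\gamma)}\le CS/\beta^2.
\end{equation}

\emph{Restriction to the random curve.} Put $H(t)=v(x(t))$ and $Q_i(t)=P_i(x(t))$, for $i$ in near clusters. Let $\Lambda=(S/\beta)^{C_4}$, with $C_4$ a large absolute constant independent of $C_3$. Let $r=\Lambda^{-7}$ and $E=\{t\in[-r,r]:x(t)\in\Omega\}$. Each of the following events fails with probability at most $p/8$.
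\begin{itemize}
\item[(a)] $E$ has measure at least $3r/2$. Its complement in $[-r,r]$ has expected measure at most $2rK\beta$, so the failure probability is at most $4K\beta$.

\item[(b)] $\osc Q_i\le\Lambda$ for all $i$. By \eqref{eq:five}, \eqref{eq:near} and Markov's inequality, the failure probability is at most $CKS/(\beta^2\Lambda)$.

\item[(c)] $\osc(Q_i-Q_j)\ge1/\Lambda$ for all $i\in I$ and $j\notin I$. The oscillation is at least $|(P_i-P_j)(X)-(P_i-P_j)(Y)|$. By Lemma \ref{lem:cluster}, this quadratic in $(X,Y)$ has $L_2$ norm at least $\delta/2$. By \eqref{eq:cw}, the failure probability is at most $CK^2(\Lambda\delta)^{-1/2}$.
\end{itemize}
With probability at least $p/2$, all three events hold and $|H_I(0)|=|u_I(X)|\ge\frac12$. Lemma \ref{lem:split} then gives $\int_E|H|\ge\frac12e^{-CK^7\log^3\Lambda}$. Each $x(t)$ is standard Gaussian, and $\log\Lambda\le C(K^4+\log S)$. Therefore
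\[
\E\big[|v(X)|\mathbf1_\Omega(X)\big]=\frac1{2r}\,\E\int_E|H(t)|\,dt\ge\exp\big(-CK^7(K^4+\log S)^3\big).
\]
The right side is at least $\exp(-CK^{19}\log^3C_3)$, with $C$ independent of $C_3$. For large $C_3$ it exceeds $2KBe^{-S/2}$ for every $K\ge2$. Substituting in \eqref{eq:far} completes the proof.
\end{proof}

\end{document}
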